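# A SHORT PROOF OF KNEIP'S THEOREM ON THE ESTIMATION OF COMMON REGRESSORS

Claude

*Autonomous unpublished manuscript*

Kneip (1994) estimates the functions common to $N$ regression curves from the eigenvalues and eigenvectors of a smoothed second moment matrix. His main theorem gives rates for these quantities when the errors are independent with unit variance and bounded fourth moments, the smoother is a projection of rank $h$ with $h^2/N\to0$, and the strengths of the components are relatively separated and bounded away from zero. We derive all four assertions of the theorem from one elementary inequality, obtained by evaluating a quadratic form in two bases. No perturbation series, contraction argument or separate theory for multiple eigenvalues is needed. Under the same conditions, two of the four rates are improved.

*AMS subject classification.* 62G07, 62H25, 15A42.

*Keywords and phrases.* Regression, curve estimation, principal components, relative perturbation bounds.

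## 1. Introduction.

Suppose that $N$ related curves are observed with error at the same $n$ design points,

$$Y_{ij}=m_j(X_i)+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N, \tag{1.1}$$

and that all curves lie in the span of a few unknown functions,

$$m_j(X_i)=\sum_{r=1}^{L_0}\theta_{jr}\,g_r(X_i). \tag{1.2}$$

To estimate $L_0$ and the $g_r$, Kneip (1994) smooths each curve by a projection of rank $h$ and diagonalizes the second moment matrix of the results. His Theorem 3 is the basis of the method. It describes the leading eigenvalues, their eigenvectors and the sum of the remaining eigenvalues, allowing $L_0$ and $h$ to grow with $N$.

The difficulty is that the components may have very different strengths. The first may be of order $n$ and the last of order 1, and no relation between $n$ and $N$ is imposed. The norm of the random perturbation can then be much larger than the smallest eigenvalue gap. Weyl's inequality and the theorem of Davis and Kahan (1970), applied with this norm, do not give the required rates. Kneip instead bounds the series of Kato (1966) term by term, in his Lemmas 1, 1b and 2.

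The closest later work known to us is that of Jirak and Wahl (2020, 2023) and Wahl (2019). These authors first separate the perturbed eigenvalues. They then prove a contraction inequality, in which a weighted eigenvector error occurs on both sides, and insert the result into an expansion. In particular, Theorems 1 and 2 of Wahl (2019), which rest on his Lemmas 2–5, contain the deterministic bounds needed for the individual eigenvalues and eigenvectors. The sum of the remaining eigenvalues comes from a multiple eigenvalue and needs a further argument. In other respects these results go beyond ours, since they allow local gap conditions and give more precise expansions.

The proof below dispenses with both the contraction and the expansion. We take one column of the perturbation and measure it with the inverse of the *perturbed* matrix, shifted by the population eigenvalue belonging to that column. In the empirical eigenbasis, this quadratic form controls the errors to be estimated. In the population eigenbasis, it is bounded by a sum of terms with expectation $O(1/N)$ each. The comparison is Lemma 1 of the Appendix, and it applies to simple and multiple eigenvalues alike.

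The ingredients have a long history. Expanding a residual in eigenvectors is the idea behind the Temple–Kato inequality [Kato (1949)]. Residuals weighted by an inverse operator, or by a preconditioner, are used in numerical analysis by Neymeyr (2002) and Grubišić (2005). The relative eigenvalue bound which we use goes back to Ostrowski (1959); see Barzilai and Shamir (2024) for covariance matrices. Our contribution is the choice of a shift that matches the variances of the entries, together with the resulting proof.

Sections 2 and 3 fix the model and the estimators. Section 4 states Kneip's theorem and the two improvements. All proofs are in the Appendix, and none relies on the papers just cited. Kneip's separate results on smoothing bias and estimated variances (his Theorems 2 and 4) are not treated.

## 2. Basic settings.

Write $Y_j$, $m_j$ and $\epsilon_j$ for the vectors in $\mathbb R^n$ belonging to the $j$th curve. The $m_j$ are nonrandom.

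### 2.1. *The error term.*

ASSUMPTION 1. *The $\epsilon_{ij}$ are independent, with $E\epsilon_{ij}=0$, $E\epsilon_{ij}^2=1$ and $E\epsilon_{ij}^4\le D_0$ for a constant $D_0<\infty$.*

### 2.2. *Normalization.*

Let $W_h$ be a nonrandom symmetric $n\times n$ projection matrix of rank $h$, where $L_0<h\le n$. As in Kneip's theorem, the vectors $W_hm_j$ are taken to span a space of dimension $L_0$. Their singular value decomposition gives the projected model

$$W_hm_j=\sum_{r=1}^{L_0}\tilde\theta_{jr}\tilde g_r,\qquad 
\frac1n\tilde g_r'\tilde g_s=\delta_{rs},\qquad 
\frac1N\sum_{j=1}^N n\tilde\theta_{jr}\tilde\theta_{js}=\mu_r\delta_{rs}. \tag{2.1}$$

Here $\delta_{rs}$ is the Kronecker symbol, the $\tilde g_r$ lie in the range of $W_h$, and $\mu_1\ge\dots\ge\mu_{L_0}>0$. We call $\mu_r$ the strength of the $r$th component.

## 3. The estimation procedure.

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_h\ge0$ be the $h$ largest eigenvalues of

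$$\widehat M_h=\frac1N\sum_{j=1}^N W_hY_jY_j'W_h .$$

Choose corresponding orthonormal eigenvectors $n^{-1/2}\hat g_1,\dots,n^{-1/2}\hat g_h$ in the range of $W_h$. For $r\le L_0$, the quantities $\hat\lambda_r-1$ and $\hat g_r$ estimate $\mu_r$ and $\tilde g_r$. When the two vectors are compared, signs are chosen so that $\hat g_r'\tilde g_r\ge0$.

The dimension is estimated by testing the sums $\sum_{r>L}\hat\lambda_r$ for $L=0,1,\dots$. At $L=L_0$, the critical values are justified by comparing this sum with

$$\widetilde R_{L_0}=\frac1N\sum_{j=1}^N\Big\|\Big(W_h-\frac1n\sum_{r=1}^{L_0}\tilde g_r\tilde g_r'\Big)\epsilon_j\Big\|_2^2 .$$

For normal errors, $N\widetilde R_{L_0}$ has a $\chi^2$ distribution with $N(h-L_0)$ degrees of freedom.

## 4. Theoretical results.

Limits are taken as $N\to\infty$. The numbers $n$, $h$ and $L_0$, the curves and the smoother may all depend on $N$.

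### 4.1. *Analysis of $\widehat M_h$.*

The following condition is Kneip's Assumption 4.

ASSUMPTION 2. *There are constants $D_4,D_5>0$, not depending on $N$, such that*

$$|\mu_r-\mu_s|\ge D_4\,\mu_r\qquad\text{for all distinct } r,s\le L_0, \tag{4.1}$$

$$\mu_{L_0}\ge D_5. \tag{4.2}$$

THEOREM 1 [Kneip (1994), Theorem 3]. *Let Assumptions 1 and 2 hold, and suppose that $n\ge h>L_0$ and $h^2/N\to0$. Then:*

(i) $\displaystyle \hat\lambda_r=1+\mu_r+O_P\big((\mu_r/N)^{1/2}\big),\qquad r=1,\dots,L_0;$

(ii) $\displaystyle n^{-1/2}\|\tilde g_r-\hat g_r\|_2=O_P\big((h/(N\mu_r))^{1/2}\big),\qquad r=1,\dots,L_0;$

(iii) $\displaystyle \max_{r\le L_0}\frac{|\hat\lambda_r-1-\mu_r|}{\mu_r}=O_P\big(hN^{-1/2}\big);$

(iv) $\displaystyle 0\le\widetilde R_{L_0}-\sum_{r=L_0+1}^h\hat\lambda_r=O_P\Big(\frac{h(h-L_0)}N\Big).$

*In* (i) *and* (ii), *the index $r$ may be any nonrandom function of $N$ with values in $\{1,\dots,L_0\}$.*

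REMARK 1. The original statement also assumes bounded eighth moments, a bound on the entries of $W_h$ and conditions on the unprojected model. These are not needed. Kneip's Assumption 4 is printed with $D_5\ge0$, but his proof uses $D_5>0$, and positivity cannot be dropped. To see this, take normal errors, $L_0=1$, $h=2$ and $\mu_1=1/N$. Then $\hat\lambda_1\ge\widetilde R_1$ and $N\widetilde R_1\sim\chi^2_N$, which excludes $\hat\lambda_1=1+O_P(1/N)$.

The inequalities used for Theorem 1 also remove the factor $h$ from (iii).

PROPOSITION 1. *Under the conditions of Theorem 1,*

$$\max_{r\le L_0}\frac{|\hat\lambda_r-1-\mu_r|}{\mu_r}=O_P\big((N\mu_{L_0})^{-1/2}\big).$$

### 4.2. *Dimensionality.*

In (iv), one factor $h$ can be replaced by $L_0$, and the strengths need not be separated from each other.

PROPOSITION 2. *Let Assumption 1 and* (4.2) *hold, and suppose that $n\ge h>L_0$ and $h^2/N\to0$. Then*

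$$0\le\widetilde R_{L_0}-\sum_{r=L_0+1}^h\hat\lambda_r=O_P\Big(\frac{L_0(h-L_0)}N\Big).$$

The dimension test standardizes its statistic by the factor $(N/(h-L_0))^{1/2}$. If $L_0$ is bounded, Proposition 2 makes the difference negligible on this scale. The same conclusion from (iv) would require $h^2(h-L_0)/N\to0$, which is the condition in Kneip's Proposition 3.

## APPENDIX

Let $e_1,\dots,e_h$ be the standard basis of $\mathbb R^h$. For symmetric matrices, $B\preceq C$ means that $C-B$ is positive semidefinite. We use two textbook consequences of $B\preceq C$.

1. The $r$th largest eigenvalue of $B$ is at most that of $C$, by the min–max principle.
2. If $B$ is positive definite, then $C^{-1}\preceq B^{-1}$, since $b'B^{-1}b=\max_x(2b'x-x'Bx)$.

LEMMA 1. *Let $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_h)$ with $\ell_1\ge\dots\ge\ell_h>0$, and let $0<\kappa\le1/2$. Let $A$ be a symmetric matrix with*

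$$(1-\kappa)\Lambda\preceq A\preceq(1+\kappa)\Lambda. \tag{A.1}$$

*Denote its eigenvalues by $\hat\lambda_1\ge\dots\ge\hat\lambda_h$ and corresponding orthonormal eigenvectors by $v_1,\dots,v_h$. Put $p_{rs}=(v_r'e_s)^2$ and $S(s)=\{r:|\ell_r-\ell_s|\ge2\kappa(\ell_r+\ell_s)\}$. Then, for every $s$,*

$$\sum_{r\in S(s)}(\ell_r+\ell_s)\,p_{rs}\ \le\ \rho_s:=\frac3{\kappa^2}\sum_{q\ne s}\frac{A_{qs}^2}{\ell_q+\ell_s}. \tag{A.2}$$

PROOF. Let $b=(A-A_{ss}I)e_s$, the $s$th column of $A$ with its diagonal entry replaced by 0. We have $v_r'b=(\hat\lambda_r-A_{ss})v_r'e_s$ and $A+\ell_sI\succeq\frac12(\Lambda+\ell_sI)$. Hence

$$\sum_{r=1}^h\frac{(\hat\lambda_r-A_{ss})^2}{\hat\lambda_r+\ell_s}\,p_{rs}
=b'(A+\ell_sI)^{-1}b
\le2\,b'(\Lambda+\ell_sI)^{-1}b
=2\sum_{q\ne s}\frac{A_{qs}^2}{\ell_q+\ell_s}.$$

All terms on the left are nonnegative. By (A.1), $|\hat\lambda_r-\ell_r|\le\kappa\ell_r$ and $|A_{ss}-\ell_s|\le\kappa\ell_s$. For $r\in S(s)$, the numerator on the left is therefore at least $\kappa^2(\ell_r+\ell_s)^2$, and the denominator is at most $\frac32(\ell_r+\ell_s)$. This gives (A.2). □

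PROOF OF THEOREM 1. *Step 1: coordinates and variances.* We use the same coordinates as Kneip. Extend $u_r=n^{-1/2}\tilde g_r$, $r\le L_0$, to a nonrandom orthonormal basis $u_1,\dots,u_h$ of the range of $W_h$. Put $U=(u_1,\dots,u_h)$ and $A=U'\widehat M_hU$. Then $A$ has eigenvalues $\hat\lambda_r$ and eigenvectors $v_r=n^{-1/2}U'\hat g_r$.

Set $\mu_r=0$ for $r>L_0$, let $\ell_r=1+\mu_r$, and let $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_h)$. With $a_{rj}=u_r'm_j$ and $z_{rj}=u_r'\epsilon_j$,

$$A_{rs}=\frac1N\sum_{j=1}^N(a_{rj}+z_{rj})(a_{sj}+z_{sj}).$$

By (2.1), $N^{-1}\sum_ja_{rj}a_{sj}=\mu_r\delta_{rs}$. In particular $a_{sj}=0$ for $s>L_0$, so that

$$\widetilde R_{L_0}=\sum_{s>L_0}A_{ss},\qquad n^{-1/2}\|\tilde g_r-\hat g_r\|_2=\|e_r-v_r\|_2\quad(r\le L_0).$$

The entries of $A-\Lambda$ are

$$\xi_{rs}=\frac1N\sum_{j=1}^N\big[a_{rj}z_{sj}+a_{sj}z_{rj}+(z_{rj}z_{sj}-\delta_{rs})\big].$$

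Assumption 1 gives $Ez_{rj}=0$, $Ez_{rj}z_{sj}=\delta_{rs}$ and

$$Ez_{rj}^4=3+\sum_{i=1}^nu_{ri}^4(E\epsilon_{ij}^4-3)\le K:=\max\{3,D_0\}.$$

The summands of $\xi_{rs}$ are thus independent and centered, and $\operatorname{var}(z_{rj}z_{sj})\le K$. It follows that

$$E\xi_{rs}^2\le\frac{3(\mu_r+\mu_s+K)}N\le\frac{3K(\ell_r+\ell_s)}N. \tag{A.3}$$

*Step 2: assertion* (iii). Let $\eta$ be the Frobenius norm of $\Lambda^{-1/2}(A-\Lambda)\Lambda^{-1/2}$. Since all $\ell_r\ge1$, (A.3) gives

$$E\eta^2=\sum_{r,s}\frac{E\xi_{rs}^2}{\ell_r\ell_s}\le\frac{6Kh^2}N\to0.$$

The Frobenius norm bounds the operator norm, so $(1-\eta)\Lambda\preceq A\preceq(1+\eta)\Lambda$. Hence $|\hat\lambda_r-\ell_r|\le\eta\ell_r$ for all $r$. By (4.2),

$$\ell_r\le(1+D_5^{-1})\mu_r,\qquad r\le L_0, \tag{A.4}$$

and (iii) follows.

*Step 3: application of Lemma 1.* Put $\kappa=\min\{D_4,1\}/(4+4D_5^{-1})$. If $r\le L_0$ and $r<s\le h$, then (4.1) and (A.4) give

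$$\ell_r-\ell_s\ge\min\{D_4,1\}\,\mu_r\ge4\kappa\ell_r\ge2\kappa(\ell_r+\ell_s).$$

Thus $S(s)$ contains every $r\ne s$ when $s\le L_0$, and every $r\le L_0$ when $s>L_0$.

The event $G=\{\eta\le\kappa\}$ has probability tending to 1. On $G$, (A.1) holds, and therefore so do (A.2) and $0<\hat\lambda_r\le2\ell_r$. The random variable $\rho_s$ is defined on the whole sample space, and (A.3) shows that

$$E\rho_s\le\frac{9K}{\kappa^2}\,\frac hN\qquad\text{for every } s. \tag{A.5}$$

*Step 4: assertions* (i), (ii) *and* (iv). The matrix $(p_{rs})$ has all row and column sums equal to 1, and $A_{ss}=\sum_r\hat\lambda_rp_{rs}$. For $s\le L_0$ we obtain, on $G$,

$$|\hat\lambda_s-\ell_s|\le|\xi_{ss}|+\sum_{r\ne s}|\hat\lambda_r-\hat\lambda_s|\,p_{rs}\le|\xi_{ss}|+2\rho_s. \tag{A.6}$$

Since $0\le v_s'e_s\le1$, we also have, on $G$,

$$\|e_s-v_s\|_2^2=2(1-v_s'e_s)\le2(1-p_{ss})=2\sum_{r\ne s}p_{rs}\le\frac{2\rho_s}{\ell_s}. \tag{A.7}$$

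Next let $w_r=\sum_{s>L_0}p_{rs}$. Then $\widetilde R_{L_0}=\sum_r\hat\lambda_rw_r$, with weights in $[0,1]$ whose sum is $h-L_0$. Such a weighted sum is never less than the sum of the $h-L_0$ smallest eigenvalues. Using $w_r\le1$ for $r>L_0$, we obtain, on $G$,

$$0\le\widetilde R_{L_0}-\sum_{r>L_0}\hat\lambda_r\le\sum_{s>L_0}\sum_{r\le L_0}\hat\lambda_rp_{rs}\le2\sum_{s>L_0}\rho_s. \tag{A.8}$$

By (A.3)–(A.5) and $h/N=o(N^{-1/2})$, the right-hand sides of (A.6), (A.7) and (A.8) have expectations of order at most

$$(\mu_s/N)^{1/2},\qquad h/(N\mu_s),\qquad h(h-L_0)/N,$$

respectively, with constants not depending on $s$. Markov's inequality and $P(G)\to1$ give (i), (ii) and (iv). □

PROOF OF PROPOSITION 1. By (A.6), on $G$ the maximum is at most $\sum_{s\le L_0}(|\xi_{ss}|+2\rho_s)/\mu_s$. This sum has expectation $O(N^{-1/2}\sum_{s\le L_0}\mu_s^{-1/2})$. Condition (4.1) implies $\mu_s\ge(1+D_4)\mu_{s+1}$ for $s<L_0$. Summing a geometric series gives $\sum_{s\le L_0}\mu_s^{-1/2}=O(\mu_{L_0}^{-1/2})$, and Markov's inequality finishes the proof. □

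PROOF OF PROPOSITION 2. Steps 1 and 2 above do not use (4.1). With $\kappa=1/(4+4D_5^{-1})$, (A.4) alone gives $r\in S(s)$ for $r\le L_0<s$. This is all that (A.8) requires.

For each outcome in $G$, make an orthogonal change of the last $h-L_0$ coordinates which diagonalizes the lower right block of $A$. This preserves $\Lambda$, (A.1), the eigenvalues, the trace $\widetilde R_{L_0}$ of that block, and $\sum_{s>L_0}A_{qs}^2$ for each $q\le L_0$. In the new coordinates, only terms with $q\le L_0$ remain in $\rho_s$ for $s>L_0$. Applying (A.8) there and returning to the original coordinates, we find that, on $G$,

$$\widetilde R_{L_0}-\sum_{r>L_0}\hat\lambda_r\le\frac6{\kappa^2}\sum_{q\le L_0}\sum_{s>L_0}\frac{\xi_{qs}^2}{\ell_q+1}.$$

By (A.3), the right-hand side has expectation at most $18K\kappa^{-2}L_0(h-L_0)/N$. Markov's inequality and $P(G)\to1$ complete the proof. □
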